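\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\hR}{\widehat{R}_{\nu,\varepsilon}}
\newcommand{\tg}{\widetilde{g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nr}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Uniform consistency of the Stein gradient estimator of the risk for Total-Variation based estimators under correlated noise}
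\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

Restoring or segmenting an image often amounts to recovering a vector $\bar x\in\R^N$ from data
\begin{equation}
\label{eq:model}
y=\Phi\bar x+\zeta\in\R^P,\qquad \zeta\sim\mathcal N(0,\cS),
\end{equation}
where the operator $\Phi$ and the covariance matrix $\cS$ are known. A standard choice is the Penalized Least Squares estimator
\begin{equation}
\label{eq:pls}
\hx(y;\Lambda)=\underset{x\in\R^N}{\mathrm{argmin}}\ \nr{y-\Phi x}^2+\sum_{l=1}^L\lambda_l\,\cJ_l(x),
\end{equation}
built from convex penalties $\cJ_l$ such as Total Variation (TV). Its quality depends on the hyperparameters $\Lambda=(\lambda_1,\dots,\lambda_L)$, which have to be chosen from the single observation $y$.

\medskip
\noindent\textbf{Risk estimation.}
Stein's Unbiased Risk Estimate (SURE)~\cite{stein,eldar} evaluates the quadratic risk $R(\Lambda)$ without using $\bar x$. Its Finite Difference Monte Carlo version~\cite{ramani} only requires solving~\eqref{eq:pls} for $y$ and for $y+\nu\varepsilon$, with $\varepsilon$ a white noise and $\nu>0$ a step. The fluctuations of the \emph{value} of SURE have been studied in depth. Bellec and Zhang~\cite{bellec} bounded its variance, and Miolane and Montanari~\cite{miolane} proved consistency, uniformly in the hyperparameter, for the Lasso with Gaussian design.

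\medskip
\noindent\textbf{Hyperparameter tuning.}
Descent methods need the \emph{gradient} of the risk, about which such results say nothing. Deledalle \textit{et al.}~\cite{sugar} estimated it by differentiating Finite Difference SURE, and named the result SUGAR. They showed that its bias vanishes as $\nu\to0$. They proved consistency for soft-thresholding under white noise, and left the general case open.

Pascal, Vaiter, Pustelnik and Abry~\cite{pvpa} extended SUGAR to correlated noise and applied it to TV-based texture segmentation. Their main result~\cite[Theorem~3]{pvpa} is
\begin{equation}
\label{eq:source}
\lim_{\nu\to0}\E\,\partial_\Lambda\hR(\Lambda)=\partial_\Lambda R(\Lambda)
\end{equation}
in the sense of weak gradients. This is a statement about the mean, at a deterministic $\Lambda$ and without a rate. A descent algorithm, however, sees one realization of $(y,\varepsilon)$ and evaluates SUGAR at points that depend on it. Moreover,~\eqref{eq:source} rests on a Lipschitz condition in $\Lambda$~\cite[Assumption~5]{pvpa}, whose validity for the TV estimator was left as an open question. Later work on gradients with respect to hyperparameters, e.g.~\cite{bertrand,bolte}, addresses their computation rather than their statistical accuracy.

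\medskip
\noindent\textbf{Total Variation and random fields.}
A TV estimate is constant on regions that move as a whole when $\Lambda$ varies. If a region occupied a fixed fraction of the image, a single merging could change SUGAR by an amount comparable to its size. Risk bounds for planar TV denoising~\cite{hutter,zhang} do not address this issue. For a single channel, the level sets of the estimate are ground states of an Ising model in a random field~\cite{chambolle}, which has no long-range order in the plane~\cite{imry,aw}. For identically distributed Gaussian fields, Aizenman and Peled~\cite{ap} proved a power-law decay of the boundary influence, later improved to an exponential one~\cite{dx,ahp}. We adapt the scheme of~\cite{aw,ap} to a setting that these results do not cover: the mean is an arbitrary image, the noise is correlated, and the channels are coupled by $\Phi$, so that the problem does not split into level sets.

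\medskip
\noindent\textbf{Contributions and outline.}
Our main result, Theorem~\ref{thm:main} in Section~\ref{sec:tv}, replaces the asymptotic unbiasedness~\eqref{eq:source} by \emph{uniform consistency} for the exact minimizer of planar anisotropic TV functionals:
\[
\frac1P\,\E\sup_{\Lambda\in\cK}\nr{\partial_\Lambda\hR(\Lambda)-\partial_\Lambda R(\Lambda)}\le C\Big(\nu^\beta+\frac1\nu\sqrt{\frac{\log P}{P}}\Big).
\]
Here $\cK$ is any compact box of positive hyperparameters, and $\cS$ is any covariance whose spectrum is bounded above and below. The constants $C,\beta>0$ depend neither on the ground truth nor on the image size. For $\nu=P^{-\alpha}$ with $0<\alpha<1/2$, one observation and one Monte Carlo vector therefore recover the whole gradient field at a polynomial rate. To our knowledge, consistency of SUGAR was not known for any planar TV estimator, even at a fixed $\Lambda$.

Beforehand, Section~\ref{sec:sugar} strengthens~\eqref{eq:source} in its original generality. Under weaker assumptions, we bound the bias by an explicit multiple of $\nu^2$. These assumptions hold at every positive $\Lambda$ for all convex penalties of polynomial growth, and the Lipschitz condition of~\cite{pvpa} holds for TV. Section~\ref{sec:texture} applies both results to texture segmentation. For \emph{isotropic} TV we obtain the bias bound, but not consistency.

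\section{Generalized SUGAR with correlated noise}
\label{sec:sugar}

\noindent\textbf{Notations.}
$\nr\cdot$ is the Euclidean or operator norm, $\nr\cdot_F$ the Frobenius norm and $\Phi^*$ the adjoint of $\Phi$. The indicator of a set $B$ is $\one_B$, and $\one$ is the vector of ones.

\subsection{Observation model and estimation problem}

\begin{hypothesis}[Gaussianity and full rank]
\label{hyp:model}
In Model~\eqref{eq:model}, $\cS$ and $\Phi^*\Phi$ are positive definite. The vector $\varepsilon\sim\mathcal N(0,I_P)$ is independent of $\zeta$.
\end{hypothesis}

Let $\Pi$ be an orthogonal projector of $\R^N$ and $A=\Pi(\Phi^*\Phi)^{-1}\Phi^*$. Set $y^\nu=y+\nu\varepsilon$. For a parametric estimator $\hx(y;\Lambda)$, the risk and its estimate from~\cite{pvpa} are
\begin{align*}
R(\Lambda)&=\E\nr{\Pi\hx(y;\Lambda)-\Pi\bar x}^2,\\
\hR(\Lambda)&=\nr{\Pi\hx(y;\Lambda)-Ay}^2+\frac2\nu\ip{\hx(y^\nu;\Lambda)-\hx(y;\Lambda)}{A\cS\varepsilon}-\mathrm{Tr}(A\cS A^*).
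\end{align*}
With $g_l(y)=\partial_{\lambda_l}\hx(y;\Lambda)$, Generalized SUGAR is the vector $\partial_\Lambda\hR(\Lambda)$ with entries
\begin{equation}
\label{eq:sugar}
\partial_{\lambda_l}\hR(\Lambda)=2\ip{g_l(y)}{\Pi\hx(y;\Lambda)-Ay}+\frac2\nu\ip{g_l(y^\nu)-g_l(y)}{A\cS\varepsilon}.
\end{equation}

\subsection{Bias at a fixed step}

\begin{hypothesis}[Regularity at $\Lambda$]
\label{hyp:reg}
The estimator is measurable in $y$, and $\hx(y;\cdot)$ is differentiable at $\Lambda$ for almost every $y$. There is a polynomial $\ell$ such that $\nr{\hx(y;\Lambda)}\le\ell(y)$ and $\nr{\hx(y;\Lambda')-\hx(y;\Lambda)}\le\ell(y)\nr{\Lambda'-\Lambda}$ for all $y$ and all $\Lambda'$ in a neighborhood of $\Lambda$.
\end{hypothesis}

By the theorems of Rademacher and Fubini, the hypotheses of~\cite[Theorem~3]{pvpa} imply Assumption~\ref{hyp:reg} at almost every $\Lambda$. The next statement therefore contains~\eqref{eq:source}.

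\begin{theorem}
\label{thm:bias}
Under Assumptions~\ref{hyp:model} (Gaussianity and full rank) and~\ref{hyp:reg} (Regularity at $\Lambda$), the risk is differentiable at $\Lambda$. If $\nu^2\nr{\cS^{-1}}_F\le1/2$, then
\[
\nr{\E\,\partial_\Lambda\hR(\Lambda)-\partial_\Lambda R(\Lambda)}\le3\nu^2\nr{\cS^{-1}}_F\,\sqrt{\mathrm{Tr}(A\cS A^*)\;\E\nr{\Pi\,\partial_\Lambda\hx(y;\Lambda)}_F^2}.
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:bias}.
\end{proof}

\subsection{Regularity of Penalized Least Squares}

Set $M=2\Phi^*\Phi$ and $z=2\Phi^*y$, and let $\gamma>0$ be the smallest eigenvalue of $M$. For finite convex penalties, the minimizer~\eqref{eq:pls} is the unique point $x=x(z,\Lambda)$ such that
\begin{equation}
\label{eq:kkt}
z-Mx=\sum_l\lambda_lp_l\quad\text{for some multipliers }p_l\in\partial\cJ_l(x).
\end{equation}
Monotonicity of the subdifferential gives
\begin{equation}
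\label{eq:mono}
\gamma\nr{x(z',\Lambda)-x(z,\Lambda)}^2\le\ip{z'-z}{x(z',\Lambda)-x(z,\Lambda)},
\end{equation}
so that $x(\cdot,\Lambda)$ is $\gamma^{-1}$-Lipschitz.

\begin{proposition}
\label{prop:pls}
Let the $\cJ_l:\R^N\to\R$ be convex, with subgradients of polynomial growth. Then~\eqref{eq:pls} satisfies Assumption~\ref{hyp:reg} at every $\Lambda\in(0,\infty)^L$. If each $\cJ_l$ is $a_l$-Lipschitz, then for every $y$ the map $\hx(y;\cdot)$ is Lipschitz on $[0,\infty)^L$ with constant $\gamma^{-1}(\sum_la_l^2)^{1/2}$.
\end{proposition}

\begin{proof}
If $(p'_l)$ are multipliers at $(z,\Lambda')$, then~\eqref{eq:kkt} gives a form of the classical resolvent identity,
\begin{equation}
\label{eq:resolvent}
x(z,\Lambda')=x\Big(z-\sum_l(\lambda'_l-\lambda_l)p'_l,\ \Lambda\Big).
\end{equation}
Exchanging the roles of $\Lambda$ and $\Lambda'$, we get
\[
\nr{x(z,\Lambda')-x(z,\Lambda)}\le\gamma^{-1}\Big(\sum_l\nr{p_l}^2\Big)^{1/2}\nr{\Lambda'-\Lambda},
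\]
with $(p_l)$ multipliers at $(z,\Lambda)$. This proves the Lipschitz bound and the growth conditions.

For almost every $z$, hence almost every $y$, the map $x(\cdot,\Lambda)$ has a Jacobian $G$ at $z$. If $(p_l)$ and $(\bar p_l)$ are two families of multipliers at $(z,\Lambda)$, then $x(z+t\lambda_l(\bar p_l-p_l),\Lambda)=x(z,\Lambda)$ for $t\in[0,1]$, so $G\bar p_l=Gp_l$. As $\Lambda'\to\Lambda$, the $(p'_l)$ stay bounded and their limit points are multipliers at $(z,\Lambda)$. Hence $Gp'_l\to Gp_l$, and~\eqref{eq:resolvent} shows that $x(z,\cdot)$ is differentiable at $\Lambda$, with $\partial_{\lambda_l}x=-Gp_l$.
\end{proof}

\begin{remark}
The Lipschitz bound was proved in~\cite{sugar} for the proximal operator of one gauge. It cannot be uniform in $y$ for Tikhonov regularization, since $\hx(y;\Lambda')-\hx(y;\Lambda)$ is then linear in $y$. This is why Assumption~\ref{hyp:reg} allows $\ell$ to grow.
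\end{remark}

\begin{remark}
The hypotheses of~\cite{pvpa} do not imply consistency. Take $\Phi=\Pi=\cS=I_P$, $\cJ_1(x)=|\sum_ix_i|$, $\lambda_1=1$ and $\bar x=\one/2$. The estimator soft-thresholds the average $\bar y$ of $y$ at level $1/2$. If $\nu\sqrt P\to\infty$, then~\eqref{eq:sugar} divided by $P$ equals $\frac12\one_{\{\bar y>1/2\}}+o(1)$ in probability, whereas $R'(1)/P\to1/4$. Consistency must therefore use the structure of the penalty.
\end{remark}

\section{Uniform consistency of SUGAR for Total Variation}
\label{sec:tv}

\subsection{Planar Total Variation}

Let $\Omega=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$ be a grid of pixels. The unknown has $d$ channels, and its $N=d|\Omega|$ coordinates are called \emph{sites}. A set of pixels is identified with the set of its sites in all channels. An \emph{edge} $e=\{i,j\}$ joins two sites of the same channel whose pixels are at $\ell_\infty$-distance at most a fixed integer $r$. We orient it arbitrarily and define $\delta_e\in\R^N$ by $\ip{\delta_e}{x}=x_i-x_j$.

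\begin{hypothesis}[Planar Total Variation]
\label{hyp:tv}
\textit{(i)} For disjoint sets of edges $E_1,\dots,E_L$ and weights $0<w_-\le w_e\le w_+$,
\[
\cJ_l(x)=\sum_{e\in E_l}w_e|\ip{\delta_e}{x}|.
\]
\textit{(ii)} $\Phi$ applies the same matrix $\Phi_0\in\R^{J\times d}$ at every pixel, so that $P=J|\Omega|$. After changing the sign of some channels if necessary, the off-diagonal entries of $\Phi_0^*\Phi_0$ are nonpositive.
\end{hypothesis}

The sign condition always holds when $d\le2$. Changing the sign of a channel, and transforming $\Phi$ and $\Pi$ accordingly, affects neither $\cJ_l$, $R$ nor $\hR$. We thus assume that the off-diagonal entries of $M$ are nonpositive. From now on, only edges of $E=\bigcup_lE_l$ are considered.

\begin{hypothesis}[Bounded spectrum]
\label{hyp:cov}
$\sigma_-^2I_P\preceq\cS\preceq\sigma_+^2I_P$, with $\sigma_->0$.
\end{hypothesis}

Fix $\cK=[\lambda_-,\lambda_+]^L$ with $\lambda_->0$. Constants denoted $C,C_0,C_1,\kappa,\beta$ are positive and depend only on $\Phi_0,r,L,w_\pm,\sigma_\pm,\lambda_\pm$; the value of $C$ may change from line to line. With $\sigma^2=2\gamma\sigma_-^2$ and $\nu\le1$, both $2\Phi^*y$ and $2\Phi^*y^\nu$ are Gaussian with covariance between $\sigma^2I_N$ and $CI_N$. We call such a Gaussian vector \emph{admissible}, whatever its mean.

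\subsection{Flat regions and Jacobian}

\begin{definition}
A \emph{state} is a pair $\omega=(z,\Lambda)\in\R^N\times\cK$. Its \emph{pattern} is $s=(\mathrm{sign}\ip{\delta_e}{x(\omega)})_{e\in E}$, and an edge is \emph{flat} if $s_e=0$. The \emph{cluster} $\cC_i$ is the connected component of site $i$ in the graph of flat edges. The \emph{cell} $\Gamma_s(\Lambda)$ is the set of $z$ such that $(z,\Lambda)$ has pattern $s$.
\end{definition}

Let $H$ be the orthogonal projector that averages over each cluster. Let $G$ be the inverse of $HMH$ on the range of $H$, extended by zero on its orthogonal complement. Define
\begin{equation}
\label{eq:g}
p_l=\sum_{e\in E_l}w_es_e\delta_e,\qquad g_l=-Gp_l .
\end{equation}
These objects depend on the state only through its pattern. We also set $\lambda_e=\lambda_l$ for $e\in E_l$, and
\[
\theta=1/\nr M,\qquad Q=I_N-\theta M,\qquad u=M^{-1}\one .
\]
The piecewise affine structure in the next lemma is classical, see e.g.~\cite{tt}.

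\begin{lemma}
\label{lem:structure}
\textit{(i)} One has $x(z,\Lambda)=G(z-\sum_l\lambda_lp_l)$. The states with a given pattern form a convex set. Each point of $\Gamma_s(\Lambda')$ is within $C\sqrt N\nr{\Lambda'-\Lambda}$ of $\Gamma_s(\Lambda)$.

\textit{(ii)} One has $\nr Q\le1-\theta\gamma$, and $Gh$ is the unique solution of $f=H(Qf+\theta h)$. The matrix $G=\theta\sum_{k\ge0}(HQ)^kH$ has nonnegative entries, $G\succeq\theta H$ and $G\one=u$. The vector $u$ is constant on each channel, with $\theta\le u_i\le C$. In particular $\nr{g_l}_\infty\le C$.

\textit{(iii)} One has $x(z+h,\Lambda)-x(z,\Lambda)=\int_0^1G(z+th,\Lambda)h\,dt$. Hence $x(\cdot,\Lambda)$ preserves the coordinatewise order, and $x(z+t\one,\Lambda)=x(z,\Lambda)+tu$.
\end{lemma}

\begin{proof}
By~\eqref{eq:kkt}, $z\in\Gamma_s(\Lambda)$ if and only if
\begin{equation}
\label{eq:cell}
z=Mx+\sum_e\lambda_ew_ev_e\delta_e,
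\end{equation}
where $x$ has edge signs $s$, $v_e=s_e$ on nonflat edges, and $|v_e|\le1$ on flat ones. These are linear equalities and inequalities in $z$, $x$, $\Lambda$ and $(\lambda_ev_e)$, whence convexity. Changing $\Lambda$ with $x,v$ fixed gives the distance bound, and applying $H$ gives the formula for $x$.

The matrix $Q$ has nonnegative entries and spectrum in $[0,1-\theta\gamma]$. The equation $f=H(Qf+\theta h)$ means that $Hf=f$ and $HMf=Hh$, which gives the series for $G$. Likewise $u=\theta\sum_kQ^k\one$. Since $Hu=u$ and $Mu=\one$, we have $G\one=u$. Also, $M\preceq I_N/\theta$ gives $G\succeq\theta H$.

Finally, by convexity a segment splits into finitely many intervals of constant pattern, which proves \textit{(iii)}.
\end{proof}

Boundaries of convex sets are negligible. By \textit{(i)}, the pattern is thus locally constant in $\Lambda$ for almost every $z$ when $\Lambda$ is fixed, and for almost every $\Lambda$ when $z$ is fixed. At such states $g_l=\partial_{\lambda_l}x$. At the remaining ones we \emph{define} SUGAR by inserting~\eqref{eq:g} in~\eqref{eq:sugar}.

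\subsection{Main result}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{hyp:model} (Gaussianity and full rank), \ref{hyp:tv} (Planar Total Variation) and~\ref{hyp:cov} (Bounded spectrum), there are $C,\beta>0$ such that, for every grid with $P\ge2$, every $\bar x\in\R^N$, every projector $\Pi$ and every $\nu\in(0,1]$,
\begin{equation}
\label{eq:main}
\E\sup_{\Lambda\in\cK}\nr{\partial_\Lambda\hR(\Lambda)-\partial_\Lambda R(\Lambda)}\le CP\Big(\nu^\beta+\frac1\nu\sqrt{\frac{\log P}{P}}\Big).
\end{equation}
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} derives the bound from the three propositions below.
\end{proof}

\noindent\textbf{Step 1.} Few sites belong to large clusters. This is where the dimension of the grid matters.

\begin{proposition}
\label{prop:clusters}
There is $\kappa\in(0,1]$ such that, for admissible $z$, $\Lambda\in\cK$ and $V\ge1$,
\[
\E\,\#\{i:|\cC_i|>V\}\le CPV^{-\kappa}.
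\]
\end{proposition}

\noindent\textbf{Step 2.} The discontinuous map $g_l$ is close to a Lipschitz map, and the error is itself bounded by a Lipschitz function. Gaussian concentration will apply to both.

\begin{proposition}
\label{prop:approx}
For each integer $V\ge1$ and each $l$, there are maps $\tg:\R^N\times\cK\to[-C,C]^N$ and $\varphi:\R^N\times\cK\to[0,1]^N$ such that:

\textit{(i)} $\nr{g_l-\tg}\le C\nr{\one-\varphi}$ at every state;

\textit{(ii)} $\nr{\tg(\omega)-\tg(\omega')}+\nr{\varphi(\omega)-\varphi(\omega')}\le CV^6(\nr{z-z'}+\sqrt P\nr{\Lambda-\Lambda'})$;

\textit{(iii)} $\E\nr{\one-\varphi(z,\Lambda)}^2\le CPV^{-\kappa}$ for admissible $z$ and $\Lambda\in\cK$.
\end{proposition}

\noindent\textbf{Step 3.} Few patterns occur as $\Lambda$ varies. This controls the Monte Carlo noise uniformly.

\begin{proposition}
\label{prop:count}
Let $n(z)$ be the number of distinct patterns of the states $(z,\Lambda)$, $\Lambda\in\cK$. For admissible $z$, one has $\E\log n(z)\le C\log P$.
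\end{proposition}

These propositions are proved in Appendices~\ref{app:clusters}, \ref{app:approx} and~\ref{app:count}.

\subsection{Automatic risk minimization}

Being uniform, the bound~\eqref{eq:main} applies to all the iterates in $\cK$ of any descent algorithm, however they depend on $(y,\varepsilon)$. It also applies to minimizers at which $\hR$ is not differentiable.

\begin{corollary}
\label{cor:stat}
Let $\Xi$ be the supremum in~\eqref{eq:main}. Every local minimizer $\widehat\Lambda$ of $\hR$ in the interior of $\cK$ satisfies $\nr{\partial_\Lambda R(\widehat\Lambda)}\le\Xi$.
\end{corollary}

\begin{proof}
The function $\hR$ is Lipschitz on $\cK$. By~\cite[Proposition~2.3.2 and Theorem~2.5.1]{clarke}, $0$ is a convex combination of limits of its gradients along sequences tending to $\widehat\Lambda$ and avoiding any prescribed null set. The function $\partial_{\lambda_l}R=2\E\ip{g_l}{\Pi(\hx-\bar x)}$ is continuous by dominated convergence, because at each $\Lambda$ the pattern is almost surely locally constant. Each of these limits is therefore within $\Xi$ of $\partial_\Lambda R(\widehat\Lambda)$, and so is $0$.
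\end{proof}

\section{Hyperparameter tuning for texture segmentation}
\label{sec:texture}

In~\cite{pvpa}, the observations are log-leaders $y=(\ell_j)_{j_1\le j\le j_2}$ with $j_1<j_2$. The unknown $x=(h,v)$ consists of the local regularity and the local log-variance, $\Pi$ retains $h$, and $\hx$ minimizes
\begin{equation}
\label{eq:texture}
\sum_{j=j_1}^{j_2}\nr{jh+v-\ell_j}^2+\lambda_h\mathrm{TV}(h)+\lambda_v\mathrm{TV}(v).
\end{equation}
Thus $d=L=2$, and $\Phi_0$ has rows $(j,1)$. The step used there is of order $P^{-0.3}$. We keep the Gaussian model of~\cite{pvpa}, together with Assumption~\ref{hyp:cov}.

\medskip
\noindent\textbf{Isotropic TV.}
This is the discretization chosen in~\cite{pvpa}. It is $\sqrt{8|\Omega|}$-Lipschitz, so Proposition~\ref{prop:pls} establishes \cite[Assumption~5]{pvpa} with $L_2=4\sqrt{|\Omega|}/\gamma$. For large $P$, Theorem~\ref{thm:bias} then bounds the bias at every positive $\Lambda$ by $C\nu^2P^{3/2}=O(P^{0.9})$.

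\medskip
\noindent\textbf{Anisotropic TV.}
For the $\ell_1$-norm of the discrete gradient, or for any weighted finite stencil, Assumption~\ref{hyp:tv} holds because $d=2$. Theorem~\ref{thm:main} gives
\[
\E\,\Xi/P=O\big(P^{-0.3\beta}+P^{-0.2}\sqrt{\log P}\big),
\]
with arbitrary correlations in space and across scales, and for any partition of the image into textures. By Corollary~\ref{cor:stat}, every interior local minimizer of the estimated risk is asymptotically a stationary point of the true risk per pixel.

\section{Conclusion}

Generalized SUGAR was known to be correct on average in the limit $\nu\to0$. We have bounded its bias for general convex penalties. For planar anisotropic TV, we have shown that a single realization estimates the gradient of the risk uniformly over the hyperparameters, at a rate independent of the ground truth.

The exponent $\beta$ produced by the proof is very small, and we make no claim that it is optimal. Consistency remains open for isotropic TV, whose solution map lacks the order structure used here, and for a covariance estimated from $y$.

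\appendix

\section{Proof of Theorem~\ref{thm:bias}}
\label{app:bias}

Fix $l$ and write $g=g_l$. Set $\zeta^\nu=\zeta+\nu\varepsilon$, $\Sigma=\cS+\nu^2I_P$ and $\varepsilon^\perp=\varepsilon-\nu\Sigma^{-1}\zeta^\nu$. The centered Gaussian vector $\varepsilon^\perp$ is independent of $\zeta^\nu$ and has covariance at most $I_P$. This splitting is the one behind the coupled bootstrap of~\cite{olt}, where the bias of a risk estimate is studied. It turns~\eqref{eq:sugar} into $\partial_{\lambda_l}\hR=2(T_1+T_2+T_3)$, with
\begin{equation}
\label{eq:split}
\begin{aligned}
T_1&=\ip{g(y)}{\Pi\hx(y;\Lambda)-Ay+A\zeta},\\
T_2&=\ip{g(y^\nu)}{A\cS\Sigma^{-1}\zeta^\nu}-\ip{g(y)}{A\zeta},\\
T_3&=\nu^{-1}\ip{g(y^\nu)}{A\cS\varepsilon^\perp}-\nu^{-1}\ip{g(y)}{A\cS\varepsilon}.
\end{aligned}
\end{equation}
Since $Ay-A\zeta=\Pi\bar x$, dominated convergence shows that $R$ is differentiable at $\Lambda$, with $\partial_{\lambda_l}R=2\E T_1$. By independence, $\E T_3=0$. Let $\rho$ be the density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,\cS)$. Then
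\[
\E T_2=\E\ip{\Pi g(y)}{Av},\qquad v=(\rho(\zeta)\cS\Sigma^{-1}-I_P)\zeta .
\]

Work in an orthonormal eigenbasis of $\cS$, with eigenvalues $s_i$. Put $a_i=\nu^2/s_i$ and $\chi^2=\sum_ia_i^2\le1/4$. The coordinate $v_i$ is odd in $\zeta_i$ and even in the other coordinates, so $\E v_iv_j=0$ for $i\ne j$. Gaussian integration gives
\[
\E\rho^2=\prod_j(1-a_j^2)^{-1/2},\qquad\E\zeta_i^2\rho=s_i(1+a_i),\qquad\E\zeta_i^2\rho^2=s_i\frac{1+a_i}{1-a_i}\,\E\rho^2 .
\]
Therefore
\[
\E v_i^2=s_i\Big(\frac{\E\rho^2}{1-a_i^2}-1\Big)\le s_i\big((1-\chi^2)^{-3/2}-1\big)\le\frac94\chi^2s_i,
\]
and $\E\nr{Av}^2\le\frac94\chi^2\,\mathrm{Tr}(A\cS A^*)$. We conclude by applying the Cauchy--Schwarz inequality to $\E T_2$ and summing the squares over $l$.\qed

\section{Size of the flat regions}
\label{app:clusters}

We prove Proposition~\ref{prop:clusters}, omitting $\Lambda$ from the notation. As in~\cite{aw,ap}, we shift the data uniformly in a square and compare the integrated response with a boundary term. For a set of pixels $B$, define
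\[
\cE_B(z)=\ip{\one_B}{G(z)\one_{B^c}}=\ip{\one_B}{(M^{-1}-G(z))\one_B}\ge0 .
\]
The two expressions agree because $G\one=u$ and $M^{-1}\one_B=u\one_B$, products of vectors being taken entrywise. Since $G$ has nonnegative entries, $\cE_B$ is subadditive over disjoint sets. By Lemma~\ref{lem:structure}, for $\tau>0$ and $x^+=x(z+\tau\one_B)$,
\begin{equation}
\label{eq:flux}
\begin{aligned}
\Psi_B(z,\tau):=\int_0^\tau\cE_B(z+t\one_B)\,dt&=\sum_{i\notin B}\big(x^+_i-x_i(z)\big)\\
&=\sum_{i\in B}\big(\tau u_i-x^+_i+x_i(z)\big),
\end{aligned}
\end{equation}
and every term of both sums is nonnegative.

\begin{lemma}
\label{lem:frame}
Let $b\ge r$ and $k\ge3$. Divide a square $B\subset\Omega$ of side $kb$ into $k^2$ squares of side $b$, and let $F$ be the union of the $4(k-1)$ outer ones. Then, for all $z$ and $\tau>0$,
\[
\Psi_B(z,\tau)\le\Big(1+\frac C{b\tau}\Big)\Psi_F(z,2\tau).
\]
\end{lemma}

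\begin{proof}
Let $x^0=x(z)$, $x^1=x(z+\tau\one_B)$, $x^2=x(z+2\tau\one_F)$, $v=x^1-x^2$ and $U=\{i:v_i>0\}$. Subtracting the optimality conditions gives
\begin{equation}
\label{eq:diff}
Mv+\sum_ea_e\delta_e=\tau\one_B-2\tau\one_F,\qquad|a_e|\le C,\quad a_e\ip{\delta_e}v\ge0 .
\end{equation}
Let $\chi=\min(1,\mathrm{dist}_\infty(\cdot,B\setminus F)/b)$. This function of the pixel vanishes on $B\setminus F$ and equals $1$ outside $B$. Take the scalar product of~\eqref{eq:diff} with $f=\chi u\one_U$. The right-hand side is then nonpositive.

At a given pixel, with $i,j$ ranging over its sites, the signs of the off-diagonal entries of $M$ give
\[
\sum_{i\in U}\sum_ju_iM_{ij}v_j\ge\sum_{i\in U}\sum_{j\in U}u_iM_{ij}v_j\ge\sum_{j\in U}v_j\sum_iu_iM_{ij}=\sum_{j\in U}v_j .
\]
Hence $\ip f{Mv}\ge\sum_{i\notin B}\max(v_i,0)$.

An edge with at most one endpoint in $U$ satisfies $a_e\ip{\delta_e}f\ge0$. An edge with both endpoints in $U$ satisfies $|a_e\ip{\delta_e}f|\le C/b$. Since $b\ge r$, this last term vanishes unless an endpoint lies in $F$. Consequently
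\[
\sum_{i\notin B}v_i\le\frac Cb\,|U\cap F| .
\]
For $i\in U$ we have $x^2_i<x^1_i\le x^0_i+\tau u_i$. The second sum in~\eqref{eq:flux} thus gives $\Psi_F(z,2\tau)\ge\theta\tau|U\cap F|$. Finally,
\[
\Psi_B(z,\tau)=\sum_{i\notin B}v_i+\sum_{i\notin B}(x^2_i-x^0_i)\le\frac{C}{b\tau}\Psi_F(z,2\tau)+\Psi_F(z,2\tau).\qedhere
\]
\end{proof}

We first consider white noise, $z=\bar z+\sigma\xi$ with $\xi\sim\mathcal N(0,I_N)$. Define
\[
q(b)=\sup\ b^{-2}\,\E\,\cE_B(\bar z+\sigma\xi)\le C .
\]
The supremum runs over all grids, all edge sets and weights allowed by Assumption~\ref{hyp:tv}, all $\Lambda\in\cK$, all squares $B\subset\Omega$ of side $b$, and \emph{all means} $\bar z$.

\begin{lemma}
\label{lem:contraction}
There are constants $k\ge3$ and $\eta\in(0,1)$ such that $q(kb)\le(1-\eta)q(b)$ for all $b\ge r$.
\end{lemma}

\begin{proof}
Write $q=q(b)$ and $m=kb$. Take a square $B$ of side $m$, and let $B'$ range over its $k^2$ subsquares of side $b$. Set
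\[
X=m^{-2}\sum_{B'}\cE_{B'},\qquad Y=m^{-2}\cE_B,\qquad\text{so that}\quad0\le Y\le X .
\]
Let $\xi_B=\ip\xi{\one_B}/\nr{\one_B}$, and let $\E_t$ be the expectation when $\bar z$ is replaced by $\bar z+t\sigma\one_B/\nr{\one_B}$. Then
\[
\E_t[\,\cdot\,]=\E_0[\,\cdot\;e^{t\xi_B-t^2/2}],\qquad\E_tX\le q\quad\text{for all }t .
\]
We may assume $q>0$. Suppose that $\E_0Y\ge(1-\eta)q$. We derive three estimates and show that they are incompatible.

\smallskip
\textit{(a) Integrated response.} For $K>0$, let $\tau=K\sigma/(m\sqrt d)$. Subadditivity gives $\E_0\Psi_F(z,2\tau)\le2\tau\cdot4kb^2q$. By Lemma~\ref{lem:frame},
\begin{equation}
\label{eq:a}
\int_0^K\E_tY\,dt=\frac K{m^2\tau}\,\E_0\Psi_B(z,\tau)\le\frac{8Kq}k\Big(1+\frac C{b\tau}\Big)=\Big(\frac{8K}k+C_1\Big)q,
\end{equation}
where $C_1$ does not depend on $K$, $k$ or $b$.

\smallskip
\textit{(b) Stability of $X$.} The function $\bar z\mapsto\E\ip{\one_{B'}}{M^{-1}z-x(z)}$ is smooth, as the Gaussian convolution of a Lipschitz function. Its derivative in the direction $\one_{B'}$ is $\E\cE_{B'}$. Its derivative in the direction $\one_B$ is $\E W$, where $W=\ip{\one_{B'}}{G\one_{B^c}}\in[0,\cE_{B'}]$. By symmetry of the second derivatives, at every mean $\bar z$,
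\[
\partial_{\one_B}\E\cE_{B'}=\partial_{\one_{B'}}\E W=\frac{\nr{\one_{B'}}}\sigma\,\E[\xi_{B'}W].
\]
Now $|\xi_{B'}|\le\cosh\xi_{B'}$. Moreover $e^{-1/2}\E[\cE_{B'}\cosh\xi_{B'}]$ is the average of the expectations of $\cE_{B'}$ under two shifted means, hence at most $b^2q$. Since $\nr{\one_{B'}}/\nr{\one_B}=1/k$, summing over $B'$ gives
\begin{equation}
\label{eq:b}
\Big|\frac d{dt}\E_tX\Big|\le\frac{2q}k .
\end{equation}

\smallskip
\textit{(c) Stability of $X-Y$.} We have $\E_0(X-Y)\le\eta q$ and $0\le X-Y\le X$. The Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:c}
\E_t(X-Y)\le\big(\eta q\;\E_0[Xe^{2t\xi_B-t^2}]\big)^{1/2}=\big(\eta q\,e^{t^2}\,\E_{2t}X\big)^{1/2}\le\sqrt\eta\,e^{t^2/2}q .
\end{equation}

\smallskip
Choose $K=2C_1+4$, $k=\lceil16K\rceil$ and $\eta=e^{-K^2}/64$. For $t\in[0,K]$, \eqref{eq:b} and~\eqref{eq:c} give $\E_tY\ge(1-\eta-\frac18-\frac18)q\ge q/2$. The integral in~\eqref{eq:a} is then at least $(C_1+2)q$ and at most $(C_1+\frac12)q$. This is a contradiction, so $\E_0Y<(1-\eta)q$.
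\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
By Lemma~\ref{lem:contraction}, there is $\kappa\in(0,1]$ such that $q(m)\le Cm^{-2\kappa}$ for $m=rk^j$, $j\ge0$. Let $B$ be a square of side $m$ and $f=M^{-1}\one_B=u\one_B$. The matrix $GM$ is the $M$-orthogonal projector onto the range of $H$, so
\[
\cE_B=\min_{h=Hh}\ip{f-h}{M(f-h)}\ge\gamma\nr{f-Hf}^2 .
\]
If $i\in B$ and $|\cC_i|>2m^2$, then $(Hf)_i\le u_i/2$. Hence $\#\{i\in B:|\cC_i|>2m^2\}\le C\cE_B$.

Place $m\times m$ independent copies of the problem side by side, with no edges between copies. The resulting grid is tiled by $|\Omega|$ squares of side $m$. Summing over these squares and dividing by the number of copies, we obtain
\[
\E\,\#\{i:|\cC_i|>2m^2\}\le C|\Omega|\,q(m).
\]
Take the largest $m=rk^j$ with $2m^2\le V$; if there is none, the claim is trivial. This settles the case of white noise with an arbitrary mean. An admissible vector has the law of $z'+\sigma\xi$ with $z'$ Gaussian and independent of $\xi$, and it suffices to condition on $z'$.
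\end{proof}

\section{Lipschitz approximation of the Jacobian}
\label{app:approx}

We prove Proposition~\ref{prop:approx}. Set $\eta=V^{-3}$ and $\rho=V^{-5}/C_0$, with $C_0>2$ a large constant.

The \emph{type} of a site $i$ in a state is $\infty$ if $|\cC_i|>V$. Otherwise it consists of the set $\cC_i$ and of the signs $s_e$ of the edges leaving it. Let $\mathcal N_i$ be the set of sites, in all channels, within distance $rV$ of $i$. Define a pseudo-distance between states by
\[
\Delta_i(\omega,\omega')=\max\Big(\nr{\Lambda-\Lambda'},\ \max_{j\in\mathcal N_i}|z_j-z'_j|,\ \max_{j\in\mathcal N_i}|x_j(\omega)-x_j(\omega')|\Big).
\]
A site belongs to at most $CV^2$ sets $\mathcal N_i$. By~\eqref{eq:mono} and Proposition~\ref{prop:pls},
\begin{equation}
\label{eq:sumdelta}
\Big(\sum_i\Delta_i^2\Big)^{1/2}\le CV\big(\nr{z-z'}+\sqrt P\nr{\Lambda-\Lambda'}\big).
\end{equation}
Put $\varphi_i(\omega)=0$ if $i$ has type $\infty$ in $\omega$, and otherwise
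\[
\varphi_i(\omega)=\min\Big(1,\ \rho^{-1}\inf\{\Delta_i(\omega,\omega'):\ i\text{ has different types in }\omega\text{ and }\omega'\}\Big).
\]
Let $\widetilde H=\mathrm{diag}(\varphi)H$, and let $\tg$ be the unique solution of
\[
\tg=\widetilde H(Q\tg-\theta p_l).
\]
The matrix $\theta\sum_k(\widetilde HQ)^k\widetilde H$ lies entrywise between $0$ and $G$, so $\nr\tg_\infty\le C$.

\medskip
\noindent\textit{Proof of (i).} By Lemma~\ref{lem:structure}, $g_l=H(Qg_l-\theta p_l)$. Hence
\[
g_l-\tg=(\one-\varphi)g_l+\widetilde HQ(g_l-\tg),
\]
and it remains to use $\nr{g_l}_\infty\le C$ and $\nr{\widetilde HQ}\le1-\theta\gamma$.

\medskip
\noindent\textit{Proof of (ii).} Primes denote quantities at $\omega'$. If $i$ has the same type in both states, then $|\varphi_i-\varphi'_i|\le\Delta_i/\rho$ by the triangle inequality. If not, both $\varphi_i$ and $\varphi'_i$ are at most $\Delta_i/\rho$.

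A finite type determines the $i$-th row of $H$, which has unit $\ell_1$-norm, and the bounded number $(Hp_l)_i$. In all cases, the $i$-th row of $\widetilde H-\widetilde H'$ therefore has $\ell_1$-norm at most $2\Delta_i/\rho$, and $|(\widetilde Hp_l-\widetilde H'p'_l)_i|\le C\Delta_i/\rho$. From
\[
\tg-\tg'=\widetilde HQ(\tg-\tg')+(\widetilde H-\widetilde H')Q\tg'-\theta(\widetilde Hp_l-\widetilde H'p'_l)
\]
and $\nr{Q\tg'}_\infty\le C$, we get $\nr{\tg-\tg'}\le C\rho^{-1}(\sum_i\Delta_i^2)^{1/2}$. We conclude by~\eqref{eq:sumdelta}.

\medskip
\noindent\textit{Proof of (iii).} For an edge $e$, let $h(t)=\ip{\delta_e}{x(z+t\delta_e,\Lambda)}$. Call $e$ \emph{fragile} at $\omega=(z,\Lambda)$ in either of the following cases:
\begin{itemize}
\item[(F1)] $0<|h(0)|\le\eta$, and an endpoint of $e$ lies in a cluster of size at most $V$;
\item[(F2)] $h(0)=0$, but $h(\eta)\ne0$ or $h(-\eta)\ne0$.
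\end{itemize}
The function $h$ is continuous, piecewise affine and nondecreasing, with slope $\ip{\delta_e}{G\delta_e}\ge\theta\nr{H\delta_e}^2$. Where (F1) holds, the endpoints of $e$ lie in distinct clusters, and this slope is at least $\theta/V$. On any line $z+\R\delta_e$, the values of $t$ at which (F1) holds thus have measure at most $2\eta V/\theta$. The zero set of $h$ is an interval, so those at which (F2) holds have measure at most $2\eta$. The conditional density of an admissible vector along such a line is bounded by $C$. Hence
\begin{equation}
\label{eq:fragile}
\Prob(e\text{ is fragile})\le C\eta V .
\end{equation}

We claim that $\varphi_i(\omega)=1$ if $\cC=\cC_i$ has at most $V$ sites and no edge with an endpoint in $\cC$ is fragile. Let $\Delta_i(\omega,\omega')<\rho$, and write $x=x(\omega)$, $x'=x(\omega')$. The edges leaving $\cC$ satisfy $|\ip{\delta_e}x|>\eta>2\rho$, so they keep their signs in $\omega'$. We must show that the edges inside $\cC$ stay flat.

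Let $\mu$ be the restriction to $\cC$ of $z-Mx-\sum_{e\text{ leaving }\cC}\lambda_ew_es_e\delta_e$, and define $\mu'$ likewise. Then $\nr{\mu-\mu'}_\infty\le C\rho$. Put $\cJ^\cC_\Lambda(f)=\sum_{e\subset\cC}\lambda_ew_e|\ip{\delta_e}f|$. By~\eqref{eq:cell}, both $\mu$ and $\mu'$ have zero sum, and $\ip{\mu'}{x'}=\cJ^\cC_{\Lambda'}(x')$.

For $e\subset\cC$ we have $h(\pm\eta)=0$, so $x(z\pm\eta\delta_e,\Lambda)=x$ by~\eqref{eq:mono}. Writing~\eqref{eq:cell} at these two states gives $\ip{\mu\pm\eta\delta_e}{x'}\le\cJ^\cC_\Lambda(x')$. With $a=\max_{e\subset\cC}|\ip{\delta_e}{x'}|$, we obtain
\[
\eta a\le\cJ^\cC_\Lambda(x')-\cJ^\cC_{\Lambda'}(x')+\ip{\mu'-\mu}{x'}\le C\rho V^2a=\frac C{C_0}\,\eta a .
\]
Here we used that $\cC$ contains at most $CV$ edges and that $x'$ oscillates by at most $Va$ on $\cC$. For $C_0>C$ this forces $a=0$. So $i$ has the same type in $\omega'$, and the claim follows.

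An edge touches at most two clusters. Therefore
\[
\nr{\one-\varphi}^2\le\#\{i:|\cC_i|>V\}+2V\,\#\{\text{fragile edges}\}.
\]
By Proposition~\ref{prop:clusters} and~\eqref{eq:fragile}, the expectation is at most $CP(V^{-\kappa}+\eta V^2)\le CPV^{-\kappa}$.\qed

\section{Number of patterns}
\label{app:count}

We prove Proposition~\ref{prop:count}. The argument is in the spirit of smoothed analysis~\cite{st}: cells contain balls that are not too small, so a slight enlargement increases their probability by a bounded factor. Fix $\Lambda\in\cK$ and write $\Gamma_s=\Gamma_s(\Lambda)$.

\medskip
\noindent\textit{Inner balls.} Let $z_1\in\Gamma_s$ and $x=x(z_1,\Lambda)$. The vector $x^\circ_i=x_i+\#\{j:x_j<x_i\}$ has edge signs $s$, and $|\ip{\delta_e}{x^\circ}|\ge1$ on nonflat edges. The point
\[
z^\circ=Mx^\circ+\sum_e\lambda_ew_es_e\delta_e
\]
is within $CN^{3/2}$ of $z_1$. Any $h\in\R^N$ splits as $h=MGh+h'$, with $Hh'=0$ and $\nr{Gh}+\nr{h'}\le C\nr h$. Using a spanning tree of each cluster, $h'$ is a combination of the $\delta_e$ of flat edges, with coefficients bounded by $\nr{h'}_1\le C\sqrt N\nr h$. By~\eqref{eq:cell}, $\Gamma_s$ contains the ball with center $z^\circ$ and radius $\rho=1/(C\sqrt N)$, for some $C\ge1$.

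\medskip
\noindent\textit{Enlarged cells.} Let $\mathcal B$ be the ball with center $\E z$ and radius $N$, and let $t=N^{-3}$. Let $\Gamma_s^+$ be the set of points of $\mathcal B$ at distance less than $t\rho$ from $\Gamma_s$. If it is nonempty, we can choose $z^\circ$ as above within $CN^{3/2}$ of $\E z$. By convexity, the map
\[
z\mapsto\frac{z+tz^\circ}{1+t}
\]
sends $\Gamma^+_s$ into $\Gamma_s$. It moves the points of $\mathcal B$ by at most $CN^{-3/2}$, so it changes their Gaussian log-density by at most $C$. Its Jacobian determinant is $(1+t)^{-N}\ge1/e$. Hence $\Prob(z\in\Gamma_s^+)\le C\,\Prob(z\in\Gamma_s)$. As the cells are disjoint,
\[
\sum_s\Prob(z\in\Gamma^+_s)\le C .
\]

\medskip
\noindent\textit{Covering.} Suppose that $z\in\mathcal B$ and that $(z,\Lambda')$ has pattern $s$, with $\nr{\Lambda'-\Lambda}\le N^{-4}/C$. Then $z\in\Gamma^+_s$ by Lemma~\ref{lem:structure}\textit{(i)}. Covering $\cK$ by $CN^{4L}$ balls of this radius gives $\E[n(z)\one_{\mathcal B}(z)]\le CN^{4L}$. Moreover $\log n(z)\le|E|\log3\le CN$, and $\Prob(z\notin\mathcal B)\le C/N$ by Markov's inequality. Jensen's inequality now gives
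\[
\E\log n(z)\le\log(1+CN^{4L})+C\le C\log P .
\]
This proves the proposition.\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We use two standard facts~\cite{blm}. A $K$-Lipschitz function of a Gaussian vector with covariance at most $CI$ is sub-Gaussian around its mean, with variance factor $CK^2$. The largest absolute value of $n$ centered sub-Gaussian variables with variance factor $K^2$ has expectation at most $K\sqrt{2\log(2n)}$.

Suppose that $|F(\zeta,\Lambda)-F(\zeta',\Lambda')|\le K(\nr{\zeta-\zeta'}+\sqrt P\nr{\Lambda-\Lambda'})$. Applying these facts on a $P^{-1/2}$-net of $\cK$ gives
\begin{equation}
\label{eq:conc}
\E\sup_{\Lambda\in\cK}|F(\zeta,\Lambda)-\E F(\zeta,\Lambda)|\le CK\sqrt{\log P},
\end{equation}
and the same holds with $\zeta^\nu$ in place of $\zeta$.

Fix $l$ and an integer $V\ge1$. Write $g=g_l$, take $\tg,\varphi$ from Proposition~\ref{prop:approx}, and view them as functions of $y$ and $\Lambda$. All suprema below are over $\Lambda\in\cK$. Set
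\[
\rho_P=\sqrt{\log P/P},\qquad e_V=V^{-\kappa/2}+V^6(\nu+\rho_P).
\]
Apply~\eqref{eq:conc} to $F=\nr{\one-\varphi}$, with $K=CV^6$. Proposition~\ref{prop:approx} then gives $\E\sup\nr{g-\tg}\le C\sqrt P\,e_V$, both at $y$ and at $y^\nu$. Since also $\nr{\tg(y^\nu)-\tg(y)}\le CV^6\nu\nr\varepsilon$,
\begin{equation}
\label{eq:gclose}
\E\sup\nr{g(y)-\tg(y)}+\E\sup\nr{g(y^\nu)-g(y)}\le C\sqrt P\,e_V .
\end{equation}

Let $\zeta^\circ$ be the projection of $\zeta$ onto the ball with center $0$ and radius $\sigma_+\sqrt P$. As $\E\nr\zeta\le\sigma_+\sqrt P$, concentration of $\nr\zeta$ gives $\E\nr{\zeta-\zeta^\circ}\le C\le C\sqrt P\,e_V$. By Proposition~\ref{prop:pls} and Appendix~\ref{app:bias}, for every $\Lambda\in\cK$,
\[
\partial_{\lambda_l}\hR-\partial_{\lambda_l}R=2(T_1-\E T_1)+2T_2+2T_3,
\]
with $T_1,T_2,T_3$ defined in~\eqref{eq:split}. We bound the three terms separately.

\medskip
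\noindent\textbf{(1)} The vector $a=\Pi\hx-Ay=-\Pi M^{-1}(z-M\hx)$ has norm at most $C\sqrt P$ by~\eqref{eq:cell}. It is $C$-Lipschitz in $\zeta$ and $C\sqrt P$-Lipschitz in $\Lambda$. Hence~\eqref{eq:conc} applies to $\widetilde T=\ip{\tg(y)}{a+A\zeta^\circ}$, with $K=CV^6\sqrt P$. Furthermore,
\[
|T_1-\widetilde T|\le C\sqrt P\big(\nr{g(y)-\tg(y)}+\nr{\zeta-\zeta^\circ}\big).
\]
With~\eqref{eq:gclose}, this gives
\[
\E\sup|T_1-\E T_1|\le\E\sup|\widetilde T-\E\widetilde T|+2\,\E\sup|T_1-\widetilde T|\le CPe_V .
\]

\noindent\textbf{(2)} We have
\[
|T_2|\le C\sqrt P\big(\nr{\cS\Sigma^{-1}\zeta^\nu-\zeta}+\nr{g(y^\nu)-g(y)}+\nr{\zeta-\zeta^\circ}\big).
\]
The vector $\cS\Sigma^{-1}\zeta^\nu-\zeta=\nu\varepsilon^\perp$ has expected norm at most $\nu\sqrt P$. By~\eqref{eq:gclose}, $\E\sup|T_2|\le CPe_V$.

\medskip
\noindent\textbf{(3)} Condition on $y^\nu$. As $\Lambda$ ranges over $\cK$, the vector $g(y^\nu)$ takes at most $n(2\Phi^*y^\nu)$ values. For each of them, $\ip{g(y^\nu)}{A\cS\varepsilon^\perp}$ is a centered Gaussian variable with variance at most $CP$. Conditioning on $y$ treats $\ip{g(y)}{A\cS\varepsilon}$ in the same way. By Jensen's inequality and Proposition~\ref{prop:count},
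\[
\E\sup|T_3|\le C\nu^{-1}\sqrt{P\log P}=CP\rho_P/\nu .
\]

\medskip
Take $V=\lceil(\nu+\rho_P)^{-1/7}\rceil$ and $\beta=\kappa/14$. Since $\nu+\rho_P\le2$, we get $e_V\le C(\nu+\rho_P)^\beta$. This is at most $C\nu^\beta$ if $\rho_P\le\nu$, and at most $C\rho_P/\nu$ otherwise. Summing over $l$ proves~\eqref{eq:main}.\qed

\end{document}
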